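# The Implicit Regularizer of Masked Diffusion Is Description Length: An Exact Law for Capacity-Limited Minimizers on Sparse Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked diffusion models resist overfitting, and it has been proposed that the unpredictable tokens in their objective act as a regularizer. We identify this regularizer on finite data for an idealized learner. The data are $N$ binary sequences in which a label and $k$ tokens at unknown positions follow an arbitrary fixed law, while the other $n-k$ tokens are uniform noise. The learner nearly minimizes the unpenalized training loss over all $B$-bit programs. We allow $B$ to be polynomially larger than $N$, for example $B=N^{1.3}$ when $\log n\le N\le\sqrt n$. The mask rate is uniform on a window $[t_0,t_1]\subset(0,1)$ that satisfies an admissibility condition.

We prove that every such learner asymptotically performs best-subset selection, with a penalty of exactly $(\log_2 n)/(t_1N)$ per selected token. For $k$-parity at a single rate $t\le 1/2$, this gives a sharp learning threshold at $N=k\log_2 n/P_S$, where $P_S=(k+1)t(1-t)^k$. The condition $t_0>0$ is necessary. When $B\gg N\log N$, the standard schedule $\mathcal U[0,1]$, autoregression and label supervision all have near-minimizers that fit every training label and fail on fresh data.

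## 1 Introduction

Masked diffusion (MD) models learn to restore tokens that were hidden independently at a random rate $t$ (Sahoo et al., 2024; Shi et al., 2024). They tolerate repeated data unusually well (Ni et al., 2025). Huang and Mirzasoleiman (2026) found experimentally that the MD objective also removes grokking on $k$-parity. They attributed this to a *Noise Regime* of unpredictable targets, which pushes the model's output toward zero. They proposed tuning the mask rate through the probability $P_S$ that a mask carries signal.

Their decomposition uses the independence of a noise token from its context. This holds in the population, but not on a fixed training set. There the context typically identifies the sequence, and a model can lower its loss by memorizing noise tokens. It has therefore remained unclear what the Noise Regime does on finite data, and whether it can make a model generalize.

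We show that the Noise Regime regularizes *because* it can be memorized. Every spare bit of capacity has a use there, so every bit has a price, and the mask schedule sets that price. Let $f_A$ be the Bayes denoiser that models only a subset $A$ of the relevant tokens. For admissible windows and the capacities specified in Section 3,

$$
\min_{B\text{-bit }f}\widehat{\mathcal L}(f)\;\approx\;\min_{A}\Big\{\underbrace{\mathcal L(f_A)}_{\text{population loss}}+\underbrace{\frac{|A|\log_2 n}{t_1N}}_{\text{implicit regularizer}}\Big\}-\underbrace{\frac{B}{t_1N}}_{\text{memorized noise}} .
$$

The last term can diverge, so the training loss need not approximate the test loss. Moreover, a formula for the optimal value does not determine the predictions. A model could store the correct rule and apply it only to inputs that it recognizes. Our main technical step is a rigidity lemma that excludes this behavior when $t_0>0$.

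**Our contributions** all concern near-minimizers over $B$-bit programs, with $k$ fixed and $n\to\infty$.

- **The implicit regularizer.** We prove the formula above (Theorem 4.1). We also prove that every near-minimizer agrees on fresh masked inputs, at every position, with a denoiser $f_A$ that asymptotically solves the penalized problem (Theorem 4.2).
- **A sharp threshold for parity.** At a single rate $t\le1/2$, every near-minimizer learns the parity when $NP_S$ exceeds $k\log_2 n$ by a constant factor. None does when it falls short by a constant factor (Corollary 5.1). Thus $t=1/(k+1)$ is exactly the sample-optimal rate in this range.
- **A role for the mask window.** The guarantee fails for windows starting at $t_0=0$, for autoregression and for label supervision (Theorem 5.2). It holds for suitable windows with $t_0>0$ at a sample size arbitrarily close to the information-theoretic limit.

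## 2 Related Work

**Masked diffusion.** Wu and Cai (2026) bound the error of masked transformers through covering numbers. Elgorni and Lucibello (2026) study memorization in a one-layer denoiser, and Medina Moreira et al. (2026) study mask resampling in a one-neuron autoencoder. We fix no architecture, and work at capacities where uniform convergence fails. The derivative identity that we use is the erasure area theorem (Ashikhmin et al., 2004); Jeon et al. (2025) give its diffusion form.

**Capacity allocation.** The idea that competing data put a marginal value on capacity comes from earlier work. Gu et al. (2025) use it to derive phase transitions for learners that minimize *test* loss under an information constraint. Vereshchagin and Vitányi (2004) relate complexity-constrained maximum likelihood to minimum description length. Morris et al. (2025) observe generalization once memorization capacity fills, and Qu et al. (2026) bound the training gain from memorizing random labels. We determine the marginal value under masking, and the *test predictions* of all near-minimizers of the *training* loss. The penalty that emerges is of the kind imposed explicitly by Barron and Cover (1991) and Foster and George (1994).

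**Grokking.** Delayed generalization (Power et al., 2022) has been explained by weight decay favoring efficient circuits (Varma et al., 2023). Here the preference for efficiency comes from the loss alone. We do not analyze training dynamics.

## 3 Preliminaries

**Notation.** Logarithms are in base 2, and $n'=n+1$. We write $u$ for the uniform distribution and $\mu_V$ for the marginal of $\mu$ on positions $V$. KL and TV denote relative entropy and total variation. Implicit constants may depend on all fixed parameters.

### 3.1 Sparse Tasks

Fix $k\ge1$ and a distribution $\nu$ on $\{\pm1\}^{k+1}$. Let $\theta=(\theta_1,\dots,\theta_k)$ be a uniformly random tuple of distinct positions in $[n]$, and set $\theta_{k+1}=n'$. Under $p_\theta$, the tokens at $\theta_1,\dots,\theta_{k+1}$ have law $\nu$, and all other tokens are independent and uniform. The last token is the label. In **$k$-parity**, the first $k$ coordinates of $\nu$ are uniform and the last is their product.

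The dataset $\mathcal D=(X^1,\dots,X^N)$ is i.i.d. from $p_\theta$. Its empirical distribution is $\hat p$.

For $A\subseteq[k]$, let $\nu_A$ be the marginal of $\nu$ on $A\cup\{k+1\}$. Let $p_{\theta,A}$ place $\nu_A$ at the corresponding positions and uniform noise everywhere else. It depends on $\theta$ only through $\theta_A$.

### 3.2 Capacity-Limited Denoisers

A denoiser $f$ returns a distribution $f_j(\cdot\mid x_V)$ for each position $j$ outside the visible set $V$. Let $\mathcal F_B$ consist of the denoisers computed, with rational outputs, by programs of fewer than $B$ bits on a fixed universal machine.

We use only that $|\mathcal F_B|\le2^B$ and that $\mathcal F_B$ contains the denoisers constructed in Appendices C.3 and E. The results hold for any class with these properties.

**Standing regime.** Throughout, $n,N\to\infty$ with $N\le n^{O(1)}$ and $B\ge\max\{N,2k\log n\}$. With $b=B/N$, we assume

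$$
\varepsilon_n:=\sqrt{\frac{b\log N}{N}}+b\sqrt{\frac{\log n}{n}}\longrightarrow0 .
$$

### 3.3 Masked Diffusion Loss

Fix a window $[t_0,t_1]$ with $t_1>0$, allowing $t_0=t_1$. Draw $t\sim\mathcal U[t_0,t_1]$, and put each position in the mask $M$ independently with probability $t$. The loss is

$$
\mathcal L(f;x)=\mathbb E\Big[\frac1t\sum_{j\in M}-\log f_j(x_j\mid x_{M^c})\Big]=\sum_{j=1}^{n'}\mathbb E_{V\sim Q_j}\big[-\log f_j(x_j\mid x_V)\big].
$$

Here $Q_j$ draws $t$ and keeps each position other than $j$ with probability $1-t$. Averaging over $\hat p$ gives the training loss $\widehat{\mathcal L}(f)$. Averaging over $p_\theta$ gives the population loss $\mathcal L(f)$.

For $\mu\ll p$, define the *gain*

$$
G(\mu\|p)=\sum_j\mathbb E_{V\sim Q_j,\,X\sim\mu}\log\frac{\mu(X_j\mid X_V)}{p(X_j\mid X_V)} .
$$

The *signal* of $A$ is $\Gamma(A)=G(\nu_A\|u)$. Let $f_A$ output the conditionals of $p_{\theta,A}$. Then $\mathcal L(f_A)=n'-\Gamma(A)$.

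**Definition 3.1 (Admissible Window).** The window is admissible for $\nu$ if $0<t_0\le t_1<1$ and

$$
\eta:=\max_{A\subseteq[k]}\ \sup_{\sigma\ll\nu_A,\ \sigma\ne\nu_A}\frac{t_1\,G(\sigma\|\nu_A)}{\mathrm{KL}(\sigma\|\nu_A)}<1 .
$$

A bit spent on noise will turn out to gain $1/t_1$. The condition says that a bit spent on memorizing the relevant tokens gains less.

**Lemma 3.2 (Admissible Windows).** The following are admissible.

1. For every $\nu$, each single rate $0<t<4/(k+5)$. This includes $t=1/(k+1)$.
2. For every $\nu$ and $t_1<1$, each window with $0<t_0\le t_1(1-t_1)^{k+1}$.
3. For $k$-parity, each single rate $0<t\le1/2$.

The proof is in Appendix A.

**Definition 3.3 (Near-Minimizer).** Let $W\in\mathcal F_B$ depend arbitrarily on $(\theta,\mathcal D)$, and set $\zeta_n=\mathbb E[\widehat{\mathcal L}(W)-\min_{\mathcal F_B}\widehat{\mathcal L}]$. We call $W$ a near-minimizer if $b(\varepsilon_n+\zeta_n)\to0$. For a single rate, we require only $\zeta_n\to0$.

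For a proper window, this definition also restricts the capacity through $b\varepsilon_n\to0$. When $N\le\sqrt n$, it permits $B\le N^{1.3}$ for proper windows and $B\le N^{1.9}$ for single rates. An adversary who knows $\theta$ may choose $W$.

### 3.4 Evaluation

We compare denoisers under the training masks:

$$
d_j(f,g;\mu)=\mathbb E_{X\sim\mu,\,V\sim Q_j}\big|f_j(1\mid X_V)-g_j(1\mid X_V)\big| .
$$

To classify a clean input we average over masks, using $\hat y_f(x)=\operatorname{sign}\big(\mathbb E_{V\sim Q_{n'}}f_{n'}(1\mid x_V)-\tfrac12\big)$.

## 4 Identifying the Implicit Regularizer

### 4.1 Effective Loss on Finite Data

Define the penalized signal and its optimum:

$$
\Psi(A)=\Gamma(A)-\frac{|A|\log n}{t_1N},\qquad \Psi^*=\max_{A\subseteq[k]}\Psi(A).
$$

**Theorem 4.1 (Effective Loss).** In the standing regime, for every $\nu$ and every admissible window,

$$
\mathbb E\min_{f\in\mathcal F_B}\widehat{\mathcal L}(f)=n'-\Psi^*-\frac{b}{t_1}+O(\varepsilon_n).
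$$

The proof is in Appendix C. The factor $1/t_1$ comes from coding with side information (Slepian and Wolf, 1973). To restore a block of $\ell$ noise tokens at every rate up to $t_1$, it is enough to store about $t_1\ell$ parity checks, and this saves $\ell$ units of loss. Naming one relevant position takes $\log n$ bits away from that use.

### 4.2 Every Near-Minimizer Selects a Best Subset

**Theorem 4.2 (Implicit Best-Subset Selection).** In the standing regime, fix any $\nu$ and any admissible window, and let $W$ be a near-minimizer. There is a set $A=A(W,\theta)\subseteq[k]$ with the following properties.

1. *It solves the penalized problem:* $\mathbb E[\Psi^*-\Psi(A)]=O(\varepsilon_n+\zeta_n)$.
2. *It determines the predictions on fresh data and on training data:*
$$
\mathbb E\max_j d_j(W,f_A;p_\theta)\to0,\qquad \max_j\mathbb E\,d_j(W,f_A;\hat p)\to0 .
$$
3. *Nothing more is learned:* given $(W,A,\theta_A)$, the law of a fresh sequence is within $o(1)$ of $p_{\theta,A}$ in expected total variation.

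The proof is in Appendix D. The maximum over $j$ matters. Only $k+1$ positions carry signal, so a bound on the average position would say nothing about the task.

The key step is Lemma B.2. It shows that a model cannot recognize a constant fraction of its masked training inputs without wasting capacity. A near-minimizer cannot afford this waste, so it treats most training inputs as it treats fresh ones.

## 5 Tuning the Mask Window

### 5.1 The Sample Threshold for Parity

For parity, $\Gamma([k])=(k+1)\mathbb E(1-t)^k$, and $\Gamma(A)=0$ for all other $A$. Put

$$
N^*=\frac{k\log n}{t_1\,(k+1)\,\mathbb E(1-t)^k}.
$$

**Corollary 5.1 (Sharp Threshold).** Consider $k$-parity in the standing regime with an admissible window. Fix $c\in(0,1)$, and let $W$ be a near-minimizer.

1. If $N\ge(1+c)N^*$, the expected training and test accuracies of $\hat y_W$ tend to $1$.
2. If $N\le(1-c)N^*$, every classifier computed from $W$ has expected test accuracy tending to $1/2$. The label probabilities of $W$ tend to $1/2$ in mean, even on masked training inputs.

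The proof is in Appendix D. At a single rate, $N^*=k\log n/P_S$, where $P_S=(k+1)t(1-t)^k$ is the signal probability of Huang and Mirzasoleiman. Among rates $t\le1/2$, the threshold is smallest at their signal-optimal rate $1/(k+1)$, where it equals $(1+1/k)^k\,k\log n$. For proper windows, our denominator differs from their average $(k+1)\mathbb E[t(1-t)^k]$.

The data identify the parity once $N\ge(1+c)k\log n$, since each wrong parity survives with probability $2^{-N}$. Failure between this point and $N^*$ is thus caused by over-regularization. By Lemma 3.2(2), taking $t_1$ close to $1$ and then $t_0$ close to $0$ brings $N^*/(k\log n)$ arbitrarily close to $1$.

### 5.2 Why Low Mask Rates Must Be Excluded

**Theorem 5.2 (Failure at $t_0=0$).** Consider $k$-parity in the standing regime with a window $[0,t_1]$, where $0<t_1\le1$. Suppose that $N\ge N^*$ and $b/\log N\to\infty$. There is $W\in\mathcal F_B$ with $\zeta_n=O(\varepsilon_n)$ for which $\hat y_W$ has training accuracy $1$ and expected test accuracy tending to $0$. The same accuracies hold when only the label is masked.

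This $W$ exactly minimizes the supervised label loss. For $t_1=1$, its autoregressive training loss is also within $O(\varepsilon_n)$ of the minimum over $\mathcal F_B$, in expectation.

The proof is in Appendix E. Whenever $b\varepsilon_n\to0$, this $W$ is a near-minimizer. When $t_0=0$, recognizing the training inputs wastes essentially no capacity, so the loss gives no reason to avoid it.

## 6 Conclusion and Limitation

On sparse tasks, memorizable noise turns a capacity limit into a description-length penalty. The upper end of an admissible window sets the penalty, and a positive lower end forces every near-minimizer to follow it on fresh data.

The learner is idealized. It must use its bits almost optimally, and we make no claim that gradient descent does so. We assume fixed $k$ and independent noise tokens, and our capacity range stops well short of the $Nn$ bits needed to store the dataset. Theorem 5.2 shows that bad near-minimizers exist, not that training finds them.

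## A Proof of Lemma 3.2

Let $V_t$ keep each position with probability $1-t$. For any set function $\phi$, differentiating coordinate by coordinate gives

$$
\sum_j\mathbb E\big[\phi(V_t\cup j)-\phi(V_t\setminus j)\big]=-\frac{d}{dt}\mathbb E\,\phi(V_t).\tag{1}
$$

By the chain rule for KL, it follows that $G(\sigma\|\nu_A)=\mathbb E_t[-K'(t)]$, where $K(t)=\mathbb E\,D(V_t)$ and $D(V)=\mathrm{KL}(\sigma_V\|(\nu_A)_V)$. Let $\kappa=|A|+1$, and let $m\sim\mathrm{Bin}(\kappa,t)$ count the masked positions. Note that $0\le D(V)\le K(0)$.

**(1)** Differentiating the mask probabilities gives

$$
-tK'(t)=\frac{\mathbb E[D(V_t)(\kappa t-m)]}{1-t}\le K(0)\frac{\mathbb E|\kappa t-m|}{2(1-t)}\le K(0)\sqrt{\frac{\kappa t}{4(1-t)}} .
$$

The last factor is below $1$ when $t<4/(k+5)$.

**(2)** Put $w=t_1-t_0$. Under the monotone coupling, $V_{t_0}\ne V_{t_1}$ with probability $1-(1-w)^\kappa$. Hence $\eta\le (t_1/w)\big(1-(1-w)^{k+1}\big)$. This is below $1$ when $t_0<t_1(1-w)^{k+1}$, which follows from the hypothesis because $w<t_1$.

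**(3)** Let $\varphi(v)$ be the average of $D(V)$ over sets of size $v$. Then

$$
-tK'(t)=\mathbb E\big[m\,(\varphi(\kappa-m+1)-\varphi(\kappa-m))\big].
$$

Any $k$ parity tokens are uniform. Since conditioning reduces entropy, $\varphi$ is convex on $\{0,\dots,\min(\kappa,k)\}$. It is therefore a nonnegative combination of the functions $(v-a)_+$, $a\ge0$, on that range. It suffices to treat each of these finitely many functions.

If $A\ne[k]$, put $r=\kappa-a\ge1$. The required inequality is $\mathbb E[m\mathbf 1\{m\le r\}]<r$, which holds because $\Pr(m=0)>0$.

If $A=[k]$, any $k$ tokens determine the last, so $\varphi(k+1)=\varphi(k)$. With $r=k-a\ge1$, we need

$$
\mathbb E[m\mathbf 1\{2\le m\le r+1\}]<r .
$$

Write $P_i=\Pr(m=i)$ and $z=t/(1-t)\le1$. It suffices that either $\kappa t<r$ or $P_{r+1}<r(P_0+P_1+P_{r+2})$.

- If $r+1=\kappa$, then $P_{r+1}\le P_0$.
- If $r=1$ and $\kappa\ge3$, then $P_1P_3=\frac{2(\kappa-2)}{3(\kappa-1)}P_2^2\ge P_2^2/3$. Hence $P_1+P_3>P_2$.
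- Otherwise, we may assume $rP_{r+2}<P_{r+1}$, that is, $(\kappa-r-1)z<1+2/r$. For $r=2$, this gives $P_3/P_1=(\kappa-1)(\kappa-2)z^2/6<2$. For $r\ge3$, it gives $\kappa t<(1+2/r)(1-t)+(r+1)t\le r$. ∎

## B The Price of Memorization and Its Rigidity

In this appendix, $p$ has law $\nu_A$ on a set $T$ of positions and is independently uniform on the complement $T^c$. For $\mu\ll p$, define the *waste*

$$
\delta(\mu)=\mathrm{KL}(\mu\|p)-t_1G(\mu\|p).
$$

Let $U_t$ contain $T$, and contain each other position independently with probability $1-t$. Put

$$
\Phi(t)=\mathbb E\,\mathrm{KL}(\mu_{U_t}\|p_{U_t}),\qquad \tau(\mu)=\mathbb E\,\mathrm{TV}(\mu_{U_{t_0}},p_{U_{t_0}}).
$$

Then $\Phi(0)=\mathrm{KL}(\mu\|p)$, and (1) gives

$$
-\Phi'(t)=\sum_{j\notin T}\mathbb E\big[1-H_\mu(X_j\mid X_{U_t\setminus j})\big].\tag{2}
$$

Conditioning reduces entropy, so $\Phi$ is nonincreasing and convex.

**Lemma B.1 (Price).** For any window, let $\omega(s)=s-t_1\Pr(t<s)$. Then $\omega\ge0$ on $[0,t_1]$, and

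$$
\delta(\mu)\ge(1-\eta)\Phi(t_1)+\int_0^{t_1}\omega(s)\Phi''(s)\,ds .
$$

*Proof.* We have $\omega(s)=s$ for $s\le t_0$, and $\omega(s)=t_0(t_1-s)/(t_1-t_0)$ for $t_0<s\le t_1$.

Let $K(s,t)$ be the expected KL between the visible marginals when $T$ is masked at rate $s$ and $T^c$ at rate $t$. Suppose that $w=t_1-t_0>0$. By (1),

$$
wG(\mu\|p)=\big[K(t_0,t_0)-K(t_0,t_1)\big]+\big[K(t_0,t_1)-K(t_1,t_1)\big].
$$

Hiding part of $T$ can only decrease the summands in (2). The first bracket is therefore at most $\Phi(t_0)-\Phi(t_1)$.

For the second bracket, let $\sigma$ be the conditional law of $X_T$ given the visible tokens in $T^c$ at rate $t_1$. By the chain rule, the bracket equals $w\,\mathbb E\,G(\sigma\|\nu_A)$, and $\mathbb E\,\mathrm{KL}(\sigma\|\nu_A)\le\Phi(t_1)$. The definition of $\eta$ now gives

$$
t_1G(\mu\|p)\le t_1\mathbb E_t[-\Phi'(t)]+\eta\,\Phi(t_1).
$$

For $w=0$, the same argument applies to the two partial derivatives of $K$. Finally, substituting $-\Phi'(t)=-\Phi'(t_1)+\int_t^{t_1}\Phi''$ shows that

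$$
\Phi(0)-\Phi(t_1)-t_1\mathbb E_t[-\Phi'(t)]=\int_0^{t_1}\omega\,\Phi''.\qquad∎
$$

**Lemma B.2 (Rigidity).** Fix an admissible window. Along any sequence of pairs $(\mu,p)$ as above, in any dimensions,

$$
\delta(\mu)\big(1+\mathrm{KL}(\mu\|p)\big)\to0\quad\Longrightarrow\quad\tau(\mu)\to0 .
$$

For a single rate, $\delta(\mu)\to0$ suffices.

*Proof.* Lemma B.1 gives $\Phi(t_1)\to0$. For a single rate, Pinsker's inequality finishes the proof. Assume from now on that $w=t_1-t_0>0$.

*Step 1: $\Phi$ is almost linear.* Choose $\Delta>0$ with $\Delta(1+\Phi(0))\to0$ and $\delta(\mu)/\Delta\to0$. Put $s=t_1-\Delta$. Convexity and Lemma B.1 give

$$
\Phi(s)\le\Phi(t_1)+\frac{\Delta}{t_1}\Phi(0)\to0,\qquad \beta:=\int_{t_0}^s\Phi''\le\frac{w\,\delta(\mu)}{t_0\Delta}\to0 .
$$

This is where $t_0>0$ is used.

*Step 2: the hidden tokens are almost conditionally independent.* This step follows the idea of the pinning lemma (Montanari, 2008). Take $v\in[t_0,s]$, and couple $U=U_s\subseteq U'=U_v$ independently across positions. Let $X\sim\mu$ be independent of these sets. For $j\notin U$, put $a_j=\mathbb E_\mu[X_j\mid X_U]$, and let $\pi$ be the product law with these means. By the chain rule and (2),

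$$
\mathbb E\,\mathrm{KL}\big(\mu(X_{U'\setminus U}\mid X_U)\,\big\|\,\pi_{U'\setminus U}\big)=\Phi(v)-\Phi(s)+(s-v)\Phi'(s)\le\beta .\tag{3}
$$

Write $\imath(V)=\log\big(\mu_V(X_V)/p_V(X_V)\big)$. If $\mathrm{KL}(P\|Q)\to0$, then $\log(dP/dQ)\to0$ in $P$-probability. Applying this to (3) and to $\Phi(s)\to0$ gives

$$
\imath(U')=\sum_{j\in U'\setminus U}\log(1+a_jX_j)+o_P(1).\tag{4}
$$

*Step 3: exchange the conditioning set.* Let $h=\min\{1-t_1,w/4\}>0$. Assign each position outside $T$ independently to $R$, $E_0$, $E_1$ or $E_2$ with probabilities $1-s-h$, $h$, $h$ and $h$, and otherwise leave it unassigned. Add $T$ to $R$. Each $R\cup E_i$ has the law of $U_s$, and eventually $s-2h\ge t_0$.

Write $\imath_{01}=\imath(R\cup E_0\cup E_1)$, and similarly for other index sets. The sum in (4) is additive over disjoint sets. Using the base $U=R\cup E_1$, and then the base $U=R\cup E_2$, we get

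$$
\imath_{012}=\imath_{01}+\imath_{12}+o_P(1),\qquad \imath_{012}=\imath_{02}+\imath_{12}+o_P(1).
$$

Hence $\imath_{01}-\imath_{02}=o_P(1)$. Applying (4) with the base $U=R\cup E_0$ turns this into

$$
Z:=\sum_{j\notin U}\xi_j\log(1+a_jX_j)=o_P(1),\qquad \xi_j=\mathbf 1\{j\in E_1\}-\mathbf 1\{j\in E_2\}.
$$

*Step 4: anticoncentration.* Given $(U,X)$, the $\xi_j$ are independent and symmetric. Each is nonzero with probability $q=2h/s\ge2h$. Put $S=\sum_{j\notin U}\log^2(1+a_jX_j)$. Conditionally, $\mathbb EZ^2=qS$ and $\mathbb EZ^4\le4qS^2$. The Paley–Zygmund inequality gives

$$
\Pr(Z^2\ge qS/2\mid U,X)\ge q/16 .
$$

Therefore $S=o_P(1)$. Since $|\log(1+z)|\ge|z|$ on $(-1,1]$, we obtain $\sum_{j\notin U}a_j^2=o_P(1)$. Also $\chi^2(\pi\|u)=\prod_j(1+a_j^2)-1$, so $\mathbb E\,\mathrm{TV}(\pi,u)\to0$.

The triangle inequality, Pinsker's inequality and (3) with $v=t_0$ now yield

$$
\tau(\mu)\le\sqrt{\Phi(s)}+\sqrt\beta+\mathbb E\,\mathrm{TV}(\pi,u)\to0.\qquad∎
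$$

## C Proof of Theorem 4.1

### C.1 Which Positions the Model Knows

Let $W\in\mathcal F_B$ depend arbitrarily on $(\theta,\mathcal D)$. We split the posterior of $\theta$ into fixed and spread coordinates, adapting the density-restoring argument of Göös et al. (2017).

Put $\gamma=2^{-\sqrt B}$. Let $A=A(W,\theta)$ be a largest subset of $[k]$ such that the realized value of $\theta_A$ has probability at least $\gamma^{|A|}$ given $W$. The empty set qualifies, and ties are broken in a fixed order.

Let $C=(W,A,\theta_A)$, and let $X$ be a uniformly chosen training sequence. Define

$$
\mu_C=\mathrm{Law}(X\mid C),\qquad \bar p_C=\mathbb E[p_\theta\mid C],\qquad p_C=p_{\theta,A}.
$$

Pointwise, $p_\theta\le2^kp_C$. In particular, $\mu_C\ll p_C$.

**Lemma C.1.** We have $\mathbb E\,\chi^2(\bar p_C\|p_C)=O(\gamma)$ and

$$
\mathbb E\,\mathrm{KL}(\mu_C\|p_C)\le b-\frac{\mathbb E|A|\log n}{N}+O\big(\sqrt{b/N}\big).
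$$

*Proof.* For given $W$ and $A$, at most $\gamma^{-|A|}$ values of $\theta_A$ occur. Describing $A$, then $\theta_A$, and then the remaining positions gives

$$
H(\theta\mid W)\le k+k\sqrt B+(k-\mathbb E|A|)\log n .
$$

Thus $I(W;\theta)\ge\mathbb E|A|\log n-O(\sqrt B)$. The samples are independent given $\theta$, so, as in Bu et al. (2020),

$$
B\ge I(W;\theta)+I(W;\mathcal D\mid\theta)\ge I(W;\theta)+\sum_iI(W;X^i\mid\theta).
$$

Joint convexity of KL then gives

$$
\mathbb E\,\mathrm{KL}(\mu_C\|\bar p_C)\le\frac1N\sum_iI(W;X^i\mid\theta)\le b-\frac{I(W;\theta)}N .\tag{5}
$$

It remains to replace $\bar p_C$ by $p_C$. Let $m_C=\max_{a\notin A,\,j}\Pr(\theta_a=j\mid C)$, with $m_C=0$ if $A=[k]$. By maximality of $A$, each value $c$ of $C$ satisfies $\Pr(C=c\mid W)\,m_c\le\gamma^{|A|+1}$. Summing over $c$ gives $\mathbb E\,m_C\le2^k\gamma$.

Draw $\theta,\theta'$ independently given $C$. Their positions indexed outside $A$ are disjoint except with probability at most $k^2m_C$. Suppose they are disjoint. Under $p_C$, the ratios $p_\theta/p_C$ and $p_{\theta'}/p_C$ are then independent with mean one, conditionally on the label and the tokens at $\theta_A$. So their product has mean $1$. In all cases its mean is at most $2^k$. Hence $\chi^2(\bar p_C\|p_C)\le2^kk^2m_C$, which proves the first claim.

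Let $\rho_C=\bar p_C/p_C\le2^k$, and let $\mathcal E=\{\rho_C(X)>1+\gamma^{1/4}\}$. If $X$ were drawn from $\bar p_C$, Chebyshev's inequality and $\bar p_C\le2^kp_C$ would give $\mathcal E$ probability $O(\gamma^{1/2})$. By (5) and data processing, its true probability is at most

$$
\frac{b+1}{\sqrt B/2-O(1)}=O\big(\sqrt{b/N}\big).
$$

Therefore $\mathbb E\log\rho_C(X)\le2\gamma^{1/4}+k\Pr(\mathcal E)=O(\sqrt{b/N})$. Adding this to (5) proves the second claim. ∎

### C.2 Lower Bound on the Training Loss

**Lemma C.2.** Let $R_C=\sum_j\mathbb E_{V\sim Q_j,\,X\sim\mu_C}\mathrm{KL}\big(\mu_C(X_j=\cdot\mid X_V)\,\|\,W_j(\cdot\mid X_V)\big)$. For every window and every $W$,

$$
\mathbb E\,\widehat{\mathcal L}(W)\ge n'-\frac b{t_1}-\mathbb E\,\Psi(A)+\frac{\mathbb E\,\delta(\mu_C)}{t_1}+\mathbb E\,R_C-O\big(\sqrt{b/N}\big),
$$

where the waste is taken relative to $p_C$.

*Proof.* Insert the conditionals of $\mu_C$ and $p_C$ into the loss:

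$$
\mathbb E\,\widehat{\mathcal L}(W)=\mathbb E\,\widehat{\mathcal L}(f_A)-\mathbb E\,G(\mu_C\|p_C)+\mathbb E\,R_C .
$$

For each fixed set $A'$, the quantity $n'-\mathcal L(f_{A'};x)$ is bounded by a constant on the support of $p_\theta$, and has mean $\Gamma(A')$. There are only $2^k$ such sets. Summing their expected empirical deviations gives $\mathbb E\,\widehat{\mathcal L}(f_A)=n'-\mathbb E\,\Gamma(A)+O(N^{-1/2})$, although $A$ depends on the data. Now substitute $G=(\mathrm{KL}-\delta)/t_1$ and apply Lemma C.1. ∎

If $\eta\le1$, then $\delta\ge0$ by Lemma B.1. Taking $W$ to be a minimizer proves the lower bound in Theorem 4.1.

### C.3 A Matching Denoiser

We combine a best subset with syndrome coding (Wyner, 1974). Let $A$ maximize $\Psi$. For a sufficiently large constant $c_0$, set

$$
B'=B-|A|\lceil\log n\rceil-c_0\lceil\log B\rceil,\quad J=\Big\lceil\frac{(k+1)B}{t_1n}\Big\rceil,\quad r=\lfloor B'/J\rfloor,\quad s=\lceil5\log B\rceil .
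$$

In the standing regime, eventually $B'\ge B/3$ and $J\le N$. Also $r=\Theta(\min\{B,n\})$, $s=O(\log r)$ and $\log B=O(\log N)$.

Let $\ell$ be the largest integer with $t_1\ell+\sqrt{\ell\ln\ell}+1\le r-s$. Then

$$
\ell=r/t_1-O\big(\sqrt{r\log r}\big),\qquad r\le\ell\le n/(k+1).
$$

One of the first $k+1$ disjoint intervals of length $\ell$ avoids $\theta$. Call it $I$, and identify its tokens with elements of $\mathbb F_2$.

Choose $H\in\mathbb F_2^{r\times\ell}$ of rank $r$ such that a uniformly random set of $r-s$ columns is dependent with probability at most $2^{-s}$. A random matrix satisfies the dependence bound on average. Enlarging its row space to dimension $r$ preserves column independence, so such an $H$ exists. The program finds the first one by search.

**The program** stores $A$, $\theta_A$, the choice of $I$ and the integer parameters. It stores the conditionals of $\nu_A$ to precision $1/N$, and the syndromes $HX^i_I$ for $i\le J$. This takes fewer than $B$ bits.

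Outside $I$, it uses the rounded version of $f_A$. Inside $I$, it checks that at most $r-s$ tokens of $I$ are masked, and that exactly one completion has a stored syndrome. If both checks pass, it predicts each token of that completion with probability $1-1/\ell$. Otherwise it outputs $1/2$.

**Its loss.** Measure savings relative to one bit per position. The expected saving outside $I$ is $\Gamma(A)-O(1/N)$.

Now fix a sample $i$, a uniform position $j\in I$, and $V\sim Q_j$. Three things can go wrong.

- More than $r-s$ tokens of $I$ are masked. By Hoeffding's inequality, this has probability at most $\ell^{-2}$.
- At most $r-s$ are masked, but their columns are dependent. This has probability at most $2^{-s}$.
- At most $r-s$ are masked, but a completion matches another sample's syndrome. Those syndromes are uniform and independent of $X^i$, so this has probability at most $J2^{-s}$.

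The loss at any position of $I$ is at most $\log\ell$. A stored sample therefore saves $\ell-O(1)$ on $I$ in expectation. An unstored sample is affected only by the third event, and loses at most $J2^{-s}\ell\log\ell=O(1/B)$. The total expected saving is at least

$$
\Gamma(A)+\frac{J(\ell-O(1))}N-O(1/N)\ge\Psi^*+\frac b{t_1}-O\Big(b\sqrt{\frac{\log r}{r}}+\frac{\log B}{N}\Big).
$$

The error term is $O(\varepsilon_n)$. This proves Theorem 4.1. ∎

## D Proof of Theorem 4.2 and Corollary 5.1

**Theorem 4.2.** Take $A$ and $C$ from Appendix C.1. Lemma C.2 and the upper bound in Theorem 4.1 give

$$
\mathbb E[\Psi^*-\Psi(A)]+\frac{\mathbb E\,\delta(\mu_C)}{t_1}+\mathbb E\,R_C=O(\varepsilon_n+\zeta_n).
$$

All three terms are nonnegative, which proves part 1. Given $C$, a fresh sequence has law $\bar p_C$. Part 3 thus follows from the first claim of Lemma C.1.

For part 2, the Cauchy–Schwarz inequality and Lemma C.1 give

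$$
\mathbb E\sqrt{\delta(\mu_C)\big(1+\mathrm{KL}(\mu_C\|p_C)\big)}=O\Big(\sqrt{b(\varepsilon_n+\zeta_n)}\Big).
$$

For a proper window this tends to zero. For a single rate we use $\mathbb E\,\delta(\mu_C)\to0$ instead. Lemma B.2 holds along every sequence, and hence uniformly in $(\mu,p)$. Since $\tau\le1$, we conclude that $\mathbb E\,\tau(\mu_C)\to0$.

Fix $C$ and $j$, and write $\tau=\tau(\mu_C)$. Total variation is monotone in the visible set, and $\Pr(j\in U_{t_0})\ge1-t_0$. Hence

$$
\mathbb E_{V\sim Q_j}\mathrm{TV}\big((\mu_C)_{V\cup j},(p_C)_{V\cup j}\big)\le\frac{\tau}{1-t_0}.
$$

The expected distance between two conditional laws is at most twice the distance between the joint laws. Applying Pinsker's inequality to $R_C$ as well, we get

$$
d_j(W,f_A;\mu_C)\le\sqrt{R_C}+\frac{2\tau}{1-t_0}.
$$

Averaging over $C$ proves the statement about $\hat p$. Replacing $\mu_C$ by $p_C$ adds at most $\tau$, and $p_\theta\le2^kp_C$. Therefore

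$$
\max_jd_j(W,f_A;p_\theta)\le2^k\Big(\sqrt{R_C}+\frac{3\tau}{1-t_0}\Big),
$$

and the expectation of the right side tends to zero. ∎

**Corollary 5.1.** If $N\ge(1+c)N^*$, then $\Psi([k])\ge\frac c{1+c}\Gamma([k])$, while $\Psi\le0$ on every other set. Thus $A=[k]$ with probability tending to one. On an input with label $y$, the mask average of $f_{[k]}$ at the label is $\frac12+\frac y2\mathbb E(1-t)^k$. This is a constant margin, so Theorem 4.2(2) and Markov's inequality prove part 1.

If $N\le(1-c)N^*$, then $\Psi(\emptyset)=0$, and every other value of $\Psi$ is at most a negative constant. Thus $A=\emptyset$ with probability tending to one. Since $p_{\theta,\emptyset}=u$, parts 2 and 3 of Theorem 4.2 prove part 2. ∎

## E Proof of Theorem 5.2

For $t_0=0$, identity (1) gives $t_1G(\sigma\|\nu_A)=K(0)-K(t_1)\le K(0)$. So $\eta\le1$, and Lemmas B.1 and C.2 yield

$$
\mathbb E\min_{\mathcal F_B}\widehat{\mathcal L}\ge n'-\Psi^*-b/t_1-O(\varepsilon_n).\tag{6}
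$$

Here $\Psi^*=\Psi([k])$, because $N\ge N^*$. We construct a denoiser that attains (6) and fails on fresh data.

**A set containing the training data.** For a sufficiently large integer $c_0$, put

$$
r=\frac{B-k\lceil\log n\rceil-c_0\lceil\log B\rceil}{N},\qquad d=\lceil r+5\log N\rceil .
$$

Let $\ell$ be the least integer with $t_1\ell-\sqrt{\ell\ln N}\ge d$. Since $r\ge b/3\gg\log N$, we have $\ell\sim r/t_1$. In particular, $\ell=O(N)$ and $\ell=o(n)$. Choose an interval $I$ of length $\ell$ that avoids $\theta$, as in Appendix C.3.

Call $\mathcal Z\subseteq\{\pm1\}^\ell$ *regular* if its density in every subcube of dimension at least $d$ lies within $(1\pm1/N)2^{-r}$. Form a random set by including each point independently with probability $2^{-r}$. It contains any prescribed $N$ points with probability at least $2^{-rN}$.

Conditioning on this event adds at most $N$ points. Each subcube in question has expected count at least $N^5$. A Chernoff bound and a union bound show that the conditioned set is regular with probability at least $1-2\cdot3^\ell e^{-N^3/12}\ge1/2$.

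There are $2^{N\ell}$ tuples of $N$ points. By another union bound, some family of at most $\lceil2^{rN+1}N\ell\rceil$ regular sets covers all of them. A program can find the first such family by search. In fewer than $B$ bits, it can then specify $\theta$, $I$ and a regular $\mathcal Z$ containing $X^1_I,\dots,X^N_I$.

**The denoiser.** Let $q$ be $p_\theta$ conditioned on $x_I\in\mathcal Z$. If $q_V(x_V)>0$, let $W$ output the conditionals of $q$. Otherwise, let it predict the *opposite* of the parity at the label when all $k$ relevant tokens are visible, and output $1/2$ in all remaining cases.

**Training loss.** For a training sequence $x$, identity (1) gives

$$
n'-\mathcal L(W;x)=\Gamma([k])+\frac1{t_1}\Big(\log\frac{q(x)}{p_\theta(x)}-\mathbb E\log\frac{q_{V_{t_1}}(x)}{(p_\theta)_{V_{t_1}}(x)}\Big).
$$

The first logarithm is $r+O(1/N)$. The second ratio is the density of $\mathcal Z$ in a subcube, divided by its overall density. By Hoeffding's inequality, that subcube has dimension at least $d$ except with probability $N^{-2}$. The second logarithm is $O(1/N)$ in that case, and is always at most $r+1$. Hence

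$$
\widehat{\mathcal L}(W)\le n'-\Psi^*-b/t_1+O(\log B/N).
$$

Together with (6), this gives $\zeta_n=O(\varepsilon_n)$.

**Accuracy.** The interval $I$ avoids the relevant positions. On training inputs, $W$ therefore gives the Bayes prediction for the label. Its training accuracy is $1$, and its supervised loss is $0$.

On a fresh input with $m$ masked tokens in $I$, the visible part extends to an element of $\mathcal Z$ with probability at most $|\mathcal Z|/2^{\ell-m}\le2^{m-r+1}$. For each fixed $t<t_1$, we have $m/r\to t/t_1<1$ in probability. So with probability tending to one there is no extension, and $W$ uses the opposite rule. This covers both $V\sim Q_{n'}$ and the label-only mask, for which $m=0$. Markov's inequality gives the claim for $\hat y_W$.

**Autoregression.** Take $t_1=1$. The autoregressive loss is $\sum_j-\log f_j(x_j\mid x_{<j})$. For the exact conditionals of any distribution $\mu$, both this loss and the $\mathcal U[0,1]$ loss equal $-\log\mu(x)$ on the support of $\mu$, by the chain rule and (1).

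The decomposition in Lemma C.2 therefore holds for the autoregressive loss, with $G=\mathrm{KL}$ and a nonnegative remainder. So (6) holds for that loss too. On training sequences, both losses of $W$ equal $-\log q(x)$. ∎
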